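# How Far Ahead Must an E-Truck See? Sharp Carbon Laws for Forecast, Battery and Deadline on a Random Corridor

Claude

*Autonomous unpublished manuscript*

## Abstract

Carbon footprint optimization (CFO) plans the driving and charging of an e-truck under a hard deadline, given the carbon intensity for the whole trip. We ask how low the footprint can be, and how much is lost when the forecast covers only $w$ time slots and the battery holds only $B$ units.

We answer both questions for a long uniform corridor with fixed speed, linear charging and no stop overhead. Each station is carbon-free in each slot independently with probability $p<1/2$, and has unit intensity otherwise. If the deadline allows $s\ge1$ stationary slots per unit of energy, the footprint per unit has floor $\max\{\mu,0\}$, where $\mu=2-(\sqrt{ps}+\sqrt{1-p})^2$. When $\mu>0$, the best policy exceeds this floor by $\Theta(w^{-2/3}+1/B)$ if $s=1$, and by $\Theta(w^{-2/3})+e^{-\Theta(B)}$ if $s>1$. The lower bounds hold for every policy.

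In the limit of fast fluctuations, the first law extends to all bounded, stationary, finitely dependent intensities that have positive long-run variance and are i.i.d. across stations. As a complement, we bound the cost of independent forecast revisions on slotted networks of polynomial growth.

## 1 Introduction

An e-truck can lower its carbon footprint by charging where and when electricity is clean. Su, Lin and Chen [1] formulated this as the CFO problem and gave a dual-subgradient algorithm for it. Their simulations show savings that grow as the deadline is relaxed.

Their formulation takes all future intensities as input. A long haul, however, outlasts a day-ahead forecast. An operator also needs to know which resource limits the savings: the forecast, the battery or the deadline. Two features make this hard to determine.

*Decisions cannot be undone.* A truck that has waited cannot recover the time, and a truck that has passed a station cannot return. Today's decisions determine which clean electricity is reachable days later.

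*The loss is a lower-order term.* A well-informed policy and the clairvoyant optimum have nearly the same footprint. Their difference is governed by the fluctuations of optimal plans.

We make the following **contributions**.

▷ We determine the loss due to a finite forecast and a finite battery on a uniform corridor with independent two-valued intensities and a positive carbon floor (Theorem 1). To come within $\epsilon$ of the floor, a horizon of order $\epsilon^{-3/2}$ is necessary and sufficient. The battery must have order $1/\epsilon$ under the tightest deadline, and only order $\log(1/\epsilon)$ with any fixed fraction of slack.

▷ We show that the tight-deadline law does not rely on two-valued intensities or on independence in time. It holds for bounded, stationary, finitely dependent intensities, i.i.d. across stations, in the limit where they fluctuate quickly relative to a charging stop (Theorem 2).

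▷ For slotted networks of polynomial growth with independent forecast revisions, we give a policy for which a revision made $j$ slots ahead has weight $\sqrt{\ln(2j)/j}$ in the loss. This weight is optimal in the worst case (Theorem 3).

## 2 Related Work

**Carbon Footprint Optimization.** The problem of [1] has a bi-criteria approximation algorithm [2] and has been studied at national scale [3]. These works optimize for given intensities. We study the optimal value and its dependence on what the truck knows.

**The Value of Lookahead.** Lookahead has been analyzed in queueing [4] and in reinforcement learning [5]. The closest work is by Ma and Karaman [6], who connect a reward-collecting vehicle to last-passage percolation. They show that a short sensing range is nearly optimal for light-tailed rewards. In solvable percolation models, known fluctuation bounds readily imply that planning in blocks of length $w$ loses $O(w^{-2/3})$ per step. To our knowledge, the matching lower bound for all policies, including those that replan continuously, is new.

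**Directed Percolation.** Our corridor leads to the model of Seppäläinen [7] and Johansson [8], and the formula for $\mu$ is a translation of its known limit shape. We use its queueing description [9], a generating-function identity in the manner of [10, 11], and the tail bound of [12].

The $1/B$ term is the counterpart of known results on paths confined to a strip [13, 14]. Extending paths to fixed endpoints and chaining over midpoints are techniques from [15]. The resampling argument in Appendix A.5 follows the idea of [16], and the Brownian limit in Theorem 2 follows that of [17].

## 3 Problem Formulation

### 3.1 System Model

**Corridor and Battery.** The truck travels from node $0$ to node $n$, and nodes $0,\dots,n-1$ are charging stations. Each segment takes $d\ge1$ slots and one unit of energy. In a *stationary slot*, the truck either charges one unit or idles.

The state of charge (SoC) must stay in $[0,B]$, for an integer $B\ge1$. It starts at $b_0=\lfloor B/2\rfloor$ and must be at least $b_0$ at the destination. The number of stops is unrestricted.

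**Deadline.** The deadline is $dn+\lfloor sn\rfloor$ with $s\ge1$. The case $s=1$ has no slack. The delay factor of [1] is asymptotically $(d+s)/(d+1)$.

**Carbon Intensity.** Charging at station $x$ in slot $\tau$ emits $\pi_x(\tau)$. These values are independent. Each is $0$ (*clean*) with probability $p\in(0,1/2)$ and $1$ (*dirty*) with probability $q=1-p$.

**Forecast.** At the start of slot $\tau$, a policy knows $\pi_x(\tau')$ for all $x$ and all $\tau'<\tau+w$. It may be randomized and may use unlimited computation. It must always meet the deadline and the SoC constraints. We write $\mathrm{OPT}_n(B,w)$ for the least expected footprint of such a policy.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $p,s,d$, but not on $B,w,n$.

### 3.2 CFO as a First-Passage Problem

Let the *height* $Y_x$ be the number of stationary slots before the truck reaches node $x$. We prolong the last stop so that $Y_n=\lfloor sn\rfloor$. Put $\omega(x,y)=\pi_x(dx+y)$ for $y\ge0$, and extend it by independent copies to $y<0$. We call $x$ a *column* and $y$ a *row*.

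Let $S_x$ be the cumulative sum of column $x$, so that $S_x(y+1)-S_x(y)=\omega(x,y)$. A *path* is a nondecreasing sequence $Y$, with cost
$$F(Y)=\sum_x\big(S_x(Y_{x+1})-S_x(Y_x)\big).$$
Thus $F(Y)$ counts the dirty stationary slots. Let $F_L(u,v)$ be the least cost of crossing $L$ columns from height $u$ to height $v\ge u$.

For a slope $\sigma\in[1,s+1]$, define
$$a=q-\sqrt{pq/\sigma},\qquad m=\sqrt{pq\sigma}-p,\qquad \nu(\sigma)=a\sigma-m=(\sqrt{q\sigma}-\sqrt p)^2 .$$
The *centered cost* and the *displacement* are
$$X_L(u,v)=F_L(u,v)-a(v-u)+mL,\qquad \Delta=v-u-\sigma L .$$
We center the cost of a given path in the same way and write $X(Y)$. This quantity is additive over consecutive blocks of columns. Unless stated otherwise, $\sigma=s$.

The truck charges at least $n$ units, of which at most $Y_n-F(Y)$ are clean. Hence
$$\text{footprint}\ \ge\ n-Y_n+F(Y)\ \ge\ \mu n+X(Y),\qquad \mu=1-s+\nu(s)=2-(\sqrt{ps}+\sqrt q)^2. \tag{1}$$
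If $s=1$, every stationary slot is used for charging. The footprint then equals $F(Y)$, and the SoC on arrival at $x$ is $b_0+Y_x-x$.

We also use the *Brownian model*. Its heights are real, the $S_x$ are independent two-sided standard Brownian motions, and $\sigma=1$, $a=-1$, $m=1$.

The next lemma converts a limit on the forecast in time into a limit in space. A sequence is *$\kappa$-dependent* if its past and future are independent when their indices are more than $\kappa$ apart.

**Lemma 1.** *Let the stations have i.i.d. stationary $\kappa$-dependent intensity sequences. Suppose that a segment takes $d'$ slots, the horizon is $w'$, and the integer $\ell$ satisfies $\ell d'\ge w'+\kappa$. For every policy there is a field with the same law as $\pi$ that agrees with $\pi$ wherever the truck stands, and such that each $Y_x$ is independent of its columns $x+\ell,x+\ell+1,\dots$.*

See Appendix A.1 for the proof.

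### 3.3 Remark on Challenges and Novelty

A policy that replans in every slot never enters unseen territory. We therefore cannot cut the trip into blocks and assume that each block is entered at a height independent of its contents.

We proceed in two steps. First, a nearly optimal policy deviates from its average pace by only $O(w^{2/3})$ slots over $w$ segments, on average. Second, in a block of $Kw$ segments, this freedom is too small to exploit the block's contents when $K$ is a large constant. Each such block then costs order $(Kw)^{1/3}$ above the floor.

## 4 A Block Policy with Matching Lower Bounds

### 4.1 The Cost of Entering a Block

The analysis starts from three estimates, which we derive from the literature in Appendix A.2.

**Lemma 2.** *In both models there is $\theta_0>0$ such that the following hold uniformly in $\sigma$, $L\ge1$ and $N\ge0$, with $\Delta=N-\sigma L$.*

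*(a) For $0<\theta\le\theta_0$, we have $\mathbb E e^{-\theta X_L(0,N)}\le\exp(CL\theta^3-c\theta^2|\Delta|)$.*

*(b) If $|\Delta|\le5L^{2/3}$, then $\mathbb P(X_L(0,N)>tL^{1/3})\le Ce^{-ct^{3/2}}$ for all $t\ge0$.*

*(c) $\mathbb E\inf_{v\ge0}[X_L(0,v)+Z(v)]\ge0$. Here $Z$ is an independent random walk from $0$ with steps $a-\mathrm{Bernoulli}(a)$, or a standard Brownian motion in the Brownian model.*

Our main tool allows the endpoints of a block to depend on the block in any way.

**Lemma 3.** *There are constants $\gamma,L_0>0$ such that the following holds in both models. Consider a block of $L$ columns and a random height $y_0$ independent of it. Let $y\le y'$ be arbitrary random heights for which*
$$\rho=L^{-2/3}\,\mathbb E|y-y_0|,\qquad r=L^{-2/3}\,\mathbb E|y'-y-\sigma L|$$
*are finite. Then:*

*(i) $\mathbb E X_L(y,y')\ge L^{1/3}\big(\gamma r-C\ln(2+\rho)\big)$.*

*(ii) If $L\ge L_0$, then $\mathbb E X_L(y,y')\ge L^{1/3}(c-C\rho)$.*

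Appendix A.3 gives the proof. Part (i) charges a path for wandering. Part (ii) charges it for entering at a predictable height. Appendix A.4 combines them to prove the following.

**Proposition 1.** *In either model, fix $w$ and $B$, and let $Y$ be a random path over $n$ columns with $Y_0=0$ and $Y_n\le\sigma n$.*

*(i) If each $Y_x$ is independent of the columns from $x+w$ on, then $\mathbb EX(Y)\ge cnw^{-2/3}-o(n)$.*

*(ii) If $\sigma=1$ and $|Y_x-x|\le B$ for all $x$, then $\mathbb EX(Y)\ge cn/B-o(n)$.*

### 4.2 The Block Policy

Let $L$ be the largest power of two such that $(d+s)L\le w$ and
$$L\le (b_0-1)^{3/2}\ \text{ if }s=1,\qquad L\le e^{c_0B}\ \text{ if }s>1,$$
where $c_0$ is a small constant.

**Algorithm 1 (block policy).**

1. Start each block of $L$ segments with SoC $b_0$.
2. Find the cleanest feasible plan that crosses the block in $dL+\lfloor sL\rfloor$ slots and ends with SoC $b_0$. Follow it.
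3. On the remaining segments, charge one unit before each segment. Do this throughout if $B<4$ or no valid $L$ exists.

Step 2 is a shortest path computation over position, time and SoC. It uses only intensities inside the forecast.

### 4.3 Performance Analysis

**The Carbon Law.** Algorithm 1 attains the best possible rates.

**Theorem 1.** *Fix $d\ge1$, $p\in(0,1/2)$ and $s\ge1$ with $\mu>0$. There are $c,C>0$ such that, for all integers $B,w\ge1$ and all sufficiently large $n$, the excess $\mathcal E=\mathrm{OPT}_n(B,w)/n-\mu$ satisfies*
$$c\big(w^{-2/3}+B^{-1}\big)\le \mathcal E\le C\big(w^{-2/3}+B^{-1}\big)\qquad\text{if }s=1,$$
$$c\big(w^{-2/3}+e^{-CB}\big)\le \mathcal E\le C\big(w^{-2/3}+e^{-cB}\big)\qquad\text{if }s>1.$$

We prove this in Appendix A.5. Without slack, the forecast and the battery are balanced when $w\asymp B^{3/2}$. With slack, a battery of order $\log w$ suffices, while the forecast exponent stays the same.

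**The Value of the Deadline.** The footprint is nonincreasing in $s$. As $B,w\to\infty$, its long-run value per unit therefore tends to $\max\{\mu,0\}$. This limit is zero exactly when
$$s\ge s^*=(\sqrt2-\sqrt q)^2/p.$$

For comparison, suppose that $w=1$. At most $(1+s)n$ slots begin at a station, and each is clean with probability $p$ given the past. The expected footprint per unit is then at least $1-p(1+s)$. The table evaluates these formulas at $p=0.1$.

| Footprint per unit | $s=1$ | $s=1.5$ | $s=2$ | $s=s^*\approx2.17$ |
|---|---|---|---|---|
| Carbon-blind charging | 0.90 | 0.90 | 0.90 | 0.90 |
| Lower bound for $w=1$ | 0.80 | 0.75 | 0.70 | 0.68 |
| Floor | 0.40 | 0.22 | 0.05 | 0 |

**General Intensities.** Now let the stations carry independent copies of a bounded, stationary, $\kappa$-dependent sequence. Let its mean be $\bar\pi$, and assume that $\varsigma^2=\sum_{\tau\in\mathbb Z}\mathrm{Cov}(\pi_0(0),\pi_0(\tau))>0$.

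We refine the slots by a factor $k$. A segment uses $k$ units and takes $dk$ slots. The battery is $Bk$, the initial and required final SoC is $b_0k$, and the horizon is $wk$. The deadline is the tightest one, $(d+1)kn$.

**Theorem 2.** *In this model, write the least expected footprint per segment as $k\bar\pi-\varsigma\sqrt k\,(2-\mathcal E)$. There are $c,C>0$ depending only on $d$ such that, for all integers $B,w\ge1$, all sufficiently large $k$, and then all sufficiently large $n$,*
$$c\big(w^{-2/3}+B^{-1}\big)\le \mathcal E\le C\big(w^{-2/3}+B^{-1}\big).$$
*The threshold for $k$ may depend on $B$, $w$ and the law of the intensities.*

Appendix A.6 gives the proof.

## 5 General Networks

We now allow path and speed planning, in slotted form. A plan is a path through a finite layered graph of truck states, with $T$ slots, one start state and one terminal state. The time- and battery-expanded graph of [1] is an example. An arc in slot $\tau$ costs $e\,\pi_v(\tau)$ for some $e\in[0,1]$ and some station $v$.

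We delete states that lie on no feasible plan. We assume *polynomial growth*: at most $(2h)^D$ states are reachable from any state in exactly $h$ slots.

Forecasts are driven by independent random elements $\xi_0,\xi_1,\dots$ with known laws, and $\xi_t$ is learned at the start of slot $t$. The bounded vector $\pi(\tau)$ is a known function of $\xi_0,\dots,\xi_\tau$. For $t,j\ge1$, changing $\xi_t$ changes each $\pi_v(t+j-1)$ by at most $\alpha_j$. This permits daily cycles and arbitrary correlation across stations. An exact horizon $w$ means that $\alpha_j=0$ for $j<w$.

**Algorithm 2 (sampled bisection).** Pad $T$ with free arcs to a power of two. Run the following on the whole trip.

1. If the current interval is one slot, take the cheapest arc between its two end states.
2. Otherwise, sample one scenario of the future and find its optimal plan between the two end states.
3. Commit to that plan's middle state. Recurse on the first half, and on the second half when it begins.

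**Theorem 3.** *Under these assumptions, Algorithm 2 is always feasible. Its expected footprint exceeds that of the clairvoyant optimum by at most*
$$9T\sum_{j\ge1}\alpha_j\sqrt{D\ln(2j)/j}.$$
*For every $w\ge2$, there are arbitrarily long instances with $D=1$, $\alpha_w=1$ and all other $\alpha_j=0$ on which every policy loses at least $cT\sqrt{\ln w/w}$.*

See Appendix A.7. The exponent $2/3$ of Theorem 1 therefore does not extend to all networks.

## 6 Discussion

**Scope.** Theorems 1 and 2 assume a uniform corridor, a fixed speed and independent stations. They omit stop overhead and charging taper. We have not proved the exponent $2/3$ for general distributions outside the limit of Theorem 2, and we have not tested the laws on measured traces.

**Open Questions.** We do not identify the leading constants. It also remains open how the battery term passes from $1/B$ to exponential decay as $s$ increases from $1$.

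## 7 Conclusion

On a uniform corridor with independent two-valued intensities and a positive carbon floor, a forecast of length $w$ costs order $w^{-2/3}$ per unit of energy, and continuous replanning cannot improve this order. A battery of size $B$ costs order $1/B$ under the tightest deadline and exponentially little with any fixed fraction of slack. In this model, slack can replace most of the battery, but a long forecast remains necessary.

## A Appendix

### A.1 Proof of Lemma 1

Keep the columns $x<\ell$. For $x\ge\ell$, let $t_x$ be the arrival time at station $x-\ell$. Keep $\pi_x(\tau)$ for $\tau\ge t_x+w'+\kappa$. Redraw the earlier values from their conditional law given the kept ones, treating $t_x$ as a constant. The truck reaches $x$ no earlier than $t_x+\ell d'$, so it stands only on kept values.

Condition on the policy's random choices, on the other columns and the randomness used to redraw them, and on column $x$ before time $t_x+w'$. The event $\{t_x=t\}$ uses column $x$ only before $t+w'$. By $\kappa$-dependence, the kept part of column $x$ has its stationary law, and hence so does the new column.

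The conditioning determines all new columns before $x$ and the trajectory up to $t_x$. Applying this to successive $x$ proves the lemma. ∎

### A.2 Proof of Lemma 2

**A stationary boundary.** For $z<\ln(q/p)$, put
$$a(z)=\frac{e^z}{1+e^z},\qquad \varrho(z)=\frac{pe^z}{q},\qquad m(z)=\frac{\varrho(z)}{1-\varrho(z)}=\frac{p\,a(z)}{q-a(z)}.$$
Let $J_y$ be Bernoulli$(a(z))$ and let $\mathbb P(I_x=i)=(1-\varrho)\varrho^i$ for $i\ge0$, all independent. Define $V$ on $\{0,\dots,L\}\times\{0,\dots,N\}$ by $V(L,N)=0$,
$$V(L,y)-V(L,y+1)=J_y,\qquad V(x+1,N)-V(x,N)=I_x,$$
$$V(x,y)=\min\{V(x+1,y),\ \omega(x,y)+V(x,y+1)\}\quad(x<L,\ y<N).$$
Summing along a path gives
$$V(0,0)\le F_L(0,v)+V(L,v)\qquad(0\le v\le N).\tag{2}$$

A cell with top and right increments $I,J$ has left increment $J'=\min\{I+J,\omega\}$ and bottom increment $I'=I+J-J'$. Given $I+J=i\ge1$, the variable $J$ equals $1$ with probability $a(z)/(a(z)+(1-a(z))\varrho)=q$, and so does $J'$. Hence $(I',J')$ has the law of $(I,J)$. Processing cells from the top right shows that the bottom increments of $V$ are i.i.d. with the law of $I$.

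**Part (c).** Take $z=z^*$ with $a(z^*)=a$, so that $m(z^*)=m$. Then $\mathbb E[V(0,0)-V(L,0)]=-mL$. Subtract $V(L,0)$ in (2), minimize over $v\le N$, and let $N\to\infty$ by monotone convergence.

**Part (a).** Use parameter $z_1$ on the top and $z_2=z_1+\theta$ on the right. We have
$$-V(0,0)=\sum(\text{bottom increments})-\sum_y J_y.$$
The weight $e^{-\theta\sum J_y}$ changes the right parameter to $z_1$, at a factor $\big((1+e^{z_1})/(1+e^{z_2})\big)^N$. The bottom increments are then i.i.d., each with generating function $(1-\varrho(z_1))/(1-\varrho(z_2))$ at $\theta$. By (2) with $v=N$,
$$\mathbb Ee^{-\theta F_L(0,N)}\le\exp\Big(-\int_{z_1}^{z_2}\big(Na(z)-Lm(z)\big)\,dz\Big).$$

Let $f(z)=\sigma a(z)-m(z)$, and note that $f'(z^*)=0$. The integrand minus $aN-mL$ equals $L(f(z)-f(z^*))+\Delta(a(z)-a)$. Integrating over $[z^*,z^*+\theta]$ if $\Delta\ge0$, and over $[z^*-\theta,z^*]$ otherwise, gives (a).

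**Part (b).** We recall the mapping of [8]. Let $R(x,i)$ be the greatest height reachable through the first $x$ columns at cost at most $i$. It is the first dirty row of the $x$-th column at or above
$$\max\{R(x-1,i),\ R(x,i-1)+1\},$$
where the second term is omitted for $i=0$. These scans inspect disjoint sites.

Thus $G(L,K)=R(L,K-1)-(K-1)$ is the last-passage value of an $L\times K$ array of independent weights with law $qp^i$, $i\ge0$. In particular,
$$\mathbb P(F_L(0,N)\ge K)=\mathbb P(G(L,K)\le N-K).$$
Put $g(L,K)=(p(L+K)+2\sqrt{pLK})/q$. By [12, Theorem 1.1 and Remark 2], uniformly for $K/L$ in a compact subset of $(0,\infty)$,
$$\mathbb P\big(G(L,K)\le g(L,K)-tL^{1/3}\big)\le Ce^{-ct^3}.$$
The cited range $t\le\delta L^{2/3}$ extends to all $t$ by monotonicity and $G\ge0$.

The function $K+g(L,K)$ has derivative at least $1$ in $K$. For large $L$, it equals $N$ at
$$K_0=(\sqrt{qN}-\sqrt{pL})^2=aN-mL+O(L^{1/3}).$$
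Take $K=\lceil K_0+tL^{1/3}\rceil$; only $K\le N$ matters. This proves (b) for large $L$. Bounded $L$ is absorbed in $C$.

**The Brownian model.** Let $h$ be an independent Brownian motion with drift $-\lambda<0$. By [18], the variable $M=\sup_{v\ge0}[h(v)-F_L(0,v)]$ is a sum of $L$ independent exponentials of rate $\lambda$. Taking $\lambda=1$ gives (c).

For (a), give $h$ drift $-\lambda_1$ on $[0,N]$ and $-\lambda_2$ afterwards, where $\lambda_2=\lambda_1+\theta$. Use $-F_L(0,N)\le M-h(N)$. The weight $e^{-\theta h(N)}$ changes the first drift to $-\lambda_2$, so
$$\mathbb Ee^{-\theta X_L(0,N)}\le\exp\int_{\lambda_1}^{\lambda_2}\big(L(\lambda+\lambda^{-1}-2)+\Delta(\lambda-1)\big)\,d\lambda .$$
For $\theta\le1/2$, integrate over $[1-\theta,1]$ if $\Delta\ge0$, and over $[1,1+\theta]$ otherwise.

For (b), $-F_L(0,N)$ has the law of $\sqrt N\Lambda$, where $\Lambda$ is the top eigenvalue of an $L\times L$ GUE matrix with standard normal diagonal [19]. So $X_L(0,N)$ has the law of
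$$(\sqrt N-\sqrt L)^2+\sqrt N(2\sqrt L-\Lambda).$$
By [20, Theorem 1], $\mathbb P(\Lambda\le2\sqrt L(1-\epsilon))\le Ce^{-cL^2\epsilon^3}$ for $0<\epsilon\le1$. For $\epsilon\ge2$ this probability is at most $e^{-cL^2\epsilon^2}$, because $\Lambda$ dominates every diagonal entry. Hence it is at most $Ce^{-cL\epsilon^{3/2}}$ for all $\epsilon>0$. Since $(\sqrt N-\sqrt L)^2\le25L^{1/3}$ and $N\le6L$, part (b) follows. ∎

### A.3 Proof of Lemma 3

Write $R=L^{2/3}$. Shifting heights by $y_0$ preserves the law of the block, so we assume $y_0=0$.

**A window estimate.** Let $U,U'$ be closed intervals of heights of length at most $R$. Let $\Delta$ be the displacement of some pair $u\le v$ in $U\times U'$. We claim that, for $0<\phi\le\theta_0L^{1/3}$,
$$\mathbb E\exp\Big(-\phi L^{-1/3}\min_{U\times U'}X_L\Big)\le\exp\big(C+C\phi^3-c\phi^2|\Delta|/R\big).\tag{3}$$

Attach $L$ independent columns on each side. Put $u_0=\min U-\lceil\sigma L\rceil$ and $v_0=\max U'+\lceil\sigma L\rceil$. Then $X_{3L}(u_0,v_0)$ is at most the minimum in (3) plus the centered costs of connecting $u_0$ and $v_0$ to the minimizing pair.

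Given the middle block, each connection has mean at most $CL^{1/3}$ by Lemma 2(b). The total displacement is $\Delta+O(R)$. Conditional Jensen's inequality and Lemma 2(a) give (3).

**Part (i).** Define
$$\Xi=\sup_{u\le v}\Big[-L^{-1/3}X_L(u,v)+\gamma|\Delta|/R-C_1\ln(2+|u|/R)\Big].$$
Cover both endpoints by windows $[iR,(i+1)R]$, and sum (3) with $\phi=\theta_0$. For small $\gamma$, the sum over exit windows converges geometrically. For $C_1=2/\theta_0$, the sum over entry windows is at most $C\sum_i(1+|i|)^{-2}$. Hence $\mathbb Ee^{\theta_0\Xi}\le C$. For all $u\le v$,
$$L^{-1/3}X_L(u,v)\ge\gamma|\Delta|/R-C_1\ln(2+|u|/R)-\Xi.\tag{4}$$
Part (i) follows from the concavity of the logarithm.

**Part (ii), fixed entry.** Let $Q_L=\min_{v\ge0}X_L(0,v)$. By (4) and Lemma 2(b), the minimum is attained at an integrable height $v^*$.

Put $v_1=\lceil\sigma L\rceil$ and $v_2=v_1+2\lceil R\rceil$. The same two bounds give
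$$\mathbb E\big[X_L(0,v_1)+X_L(0,v_2)-2Q_L\big]\le C_2L^{1/3}.$$
Let $v'$ be whichever of $v_1,v_2$ is farther from $v^*$, so that $|v'-v^*|\ge R$. With probability at least $1/2$, the gap $\Gamma=X_L(0,v')-Q_L$ is at most $2C_2L^{1/3}$. Moreover,
$$\inf_v[X_L(0,v)+Z(v)]\le Q_L+Z(v^*)-\big(Z(v^*)-Z(v')-\Gamma\big)_+ .$$

Given the block, $Z(v^*)$ has mean zero. By the central limit theorem, for large $L$ the difference $Z(v^*)-Z(v')$ exceeds $(2C_2+1)L^{1/3}$ with conditional probability bounded below. Lemma 2(c) now gives
$$\mathbb EQ_L\ge c_1L^{1/3}.$$

**Part (ii), entry in a short interval.** Let $L_1=\lceil\eta L\rceil$, let $U$ be the set of heights with $|u|\le L_1^{2/3}$, and put $Q^U=\min_{u\in U,\,v\ge u}X_L(u,v)$. Attach $L_1$ independent columns in front, and start from height $\min U-\lceil\sigma L_1\rceil$. Connecting to the minimizer gives
$$\mathbb EQ^U\ge\mathbb EQ_{L+L_1}-CL_1^{1/3}\ge\tfrac12c_1L^{1/3},$$
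for a small constant $\eta$ and large $L$.

**Part (ii), general entry.** The event $A=\{y\notin U\}$ has probability at most $\rho\eta^{-2/3}$. Outside $A$ we have $X_L(y,y')\ge Q^U$. On $A$ we use (4), the bound $\ln(2+t)\le1+t$, and $Q^U\le X_L(0,v_1)$.

The positive parts of $\Xi$ and $L^{-1/3}X_L(0,v_1)$ have bounded second moments. By Cauchy–Schwarz,
$$L^{-1/3}\,\mathbb EX_L(y,y')\ge\tfrac12c_1-C\sqrt\rho-C\rho\ge\tfrac14c_1-C'\rho .\qquad∎$$

### A.4 Proof of Proposition 1

By Lemma 3(i) with $y_0=0$, any leftover block of bounded length contributes at least $-O(\ln n)$.

**Part (i).** We may assume that $\mathbb EX(Y)\le nw^{-2/3}$. Cut the columns into blocks of length $w$, and put
$$r_k=w^{-2/3}\,\mathbb E|Y_{(k+1)w}-Y_{kw}-\sigma w|,\qquad r_{-1}=0.$$
For $k\ge1$, the height $y_0=Y_{(k-1)w}+\lfloor\sigma w\rfloor$ is independent of all columns from $kw$ on. For $k=0$ take $y_0=0$. In both cases,
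$$\mathbb E|Y_{kw}-y_0|\le(r_{k-1}+1)w^{2/3}.\tag{5}$$

By Lemma 3(i), block $k$ contributes at least $w^{1/3}(\gamma r_k-C\ln(3+r_{k-1}))$. Let $\bar r$ be the average of the $r_k$. Summing and using concavity gives $\gamma\bar r-C\ln(3+\bar r)\le2$ for large $n$. Hence $\bar r\le r_0$, where $r_0$ does not depend on $w$.

Now fix an integer $K\ge L_0$. For large $n$, there is a residue class of $k$ modulo $K$ on which $r_{k-1}$ averages at most $2r_0$. Cut the columns at the corresponding points $kw$. This gives $n/(Kw)-O(1)$ blocks of length $Kw$. By (5) and Lemma 3(ii), their average contribution is at least
$$(Kw)^{1/3}\big(c-C(2r_0+1)K^{-2/3}\big).$$
A large constant $K$ makes the bracket at least $c/2$, which proves (i).

**Part (ii).** Use blocks of length $L=\lceil(C_3B)^{3/2}\rceil$, with $y_0=x$ for the block that starts at $x$. Then $\rho\le1/C_3$. For a large constant $C_3$, each block contributes at least $cL^{1/3}$ by Lemma 3(ii). The total is at least $cn/B-o(n)$. ∎

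### A.5 Proof of Theorem 1

**Lower bounds from Proposition 1.** Apply Lemma 1 with $\kappa=0$ and $\ell=w$. Then (1) and Proposition 1(i) give $\mathcal E\ge cw^{-2/3}$ for large $n$. If $s=1$, the SoC constraint implies $|Y_x-x|\le B$, so also $\mathcal E\ge c/B$.

**The battery lower bound for $s>1$.** Write $\nu=\nu(s)$ and $N=\lfloor sn\rfloor$. View a path as a nondecreasing choice of one column for each row. Divide the rows into bands of height $H=\lceil2s(B+1)/\nu\rceil$, ignoring an incomplete last band.

Let $P(Y)$ count the bands in which $Y$ uses more than $B$ clean sites of a single column. The truck charges at most $B$ units at a station, so at least $P(Y)$ clean slots go unused. Its footprint is therefore at least $n-N+F(Y)+P(Y)$.

Let $Y^*$ minimize $F+P$ over all paths from $0$ to $N$, with a fixed rule for ties. Lemma 2(c) implies $\mathbb EX_n(0,N)\ge0$. Hence
$$\mathrm{OPT}_n\ge\mu n+\mathbb EP(Y^*),\qquad \mathbb EF(Y^*)\ge\nu n-O(1).$$
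Call a band *heavy* if $Y^*$ has at least $B+2$ dirty sites in it. The other rows contribute at most $\nu n/2+H$ to $F(Y^*)$. So the expected number of heavy bands is at least $\nu n/(2H)-O(1)$.

Let $A_{i,x}$ be the event that band $i$ is heavy and $Y^*$ takes its first row in column $x$. On this event, make all $H$ sites of column $x$ in band $i$ clean.

- Taking the whole band in column $x$ lowers the old minimum of $F+P$ by at least $B+1$.
- A path that uses at most $B$ of these sites improves by at most $B$.

So every new minimizer uses more than $B$ of these sites. Let $A'_{i,x}$ be the event that $Y^*$ uses more than $B$ clean sites of column $x$ in band $i$. We have shown that $\mathbb P(A'_{i,x})\ge p^H\,\mathbb P(A_{i,x})$.

At most $H$ of the events $A'_{i,x}$ occur in one band. Thus
$$\mathbb EP(Y^*)\ge\frac{p^H\nu}{2H^2}\,n-O(1),$$
and $\mathcal E\ge e^{-CB}$ for large $n$. Averaging the forecast and battery bounds gives both lower bounds of the theorem.

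**A midpoint estimate.** Let $L$ be even, let $\sigma=N/L$ be an allowed slope, and let $0\le r\le L^{1/3}$. In both models,
$$\mathbb P\big(\text{some optimal path from }0\text{ to }N\text{ has }|Y_{L/2}-N/2|\ge rL^{2/3}\big)\le Ce^{-cr^3}.\tag{6}$$

To see this, assume $r\ge1$ and put $t=\epsilon^2r^2L^{1/3}$ for a small constant $\epsilon$. By Lemma 2(b), $X_L(0,N)>2t$ has probability at most $Ce^{-cr^3}$. Otherwise, one half of the optimal path has centered cost at most $t$.

Cover the distant middle heights by windows of length $(L/2)^{2/3}$, and apply (3) to each half with $\phi=\epsilon r$. Markov's inequality bounds the remaining probability by
$$C\sum_{i\ge0}\exp\big(C\epsilon^3r^3-c\epsilon^2r^2(r+i)\big).$$
This proves (6) when $\epsilon$ is small.

**The upper bound for $s=1$.** Charging before every segment has bounded excess, so we may assume that $B$ and $w$ are large. Put $b=b_0-1$. A path with $|Y_x-x|\le b$ keeps the SoC in $[0,B]$ at every arrival and departure.

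We first show that, in both models, for a power of two $\ell\le b^{3/2}$,
$$\mathbb P\big(\text{some optimal path from }0\text{ to }\ell\text{ over }\ell\text{ columns has }\max_x|Y_x-x|>b\big)\le Ce^{-cb^3/\ell^2}.\tag{7}$$

Let $\beta_i=b2^{-i/3}/5$, rounded down if heights are integers. Put $h_i=\sum_{0\le j<i}\beta_j\le b$. For each dyadic interval $[x,x']$ of depth $i$ and length at least two, require that all optimal paths from $x+h_i$ to $x'+h_i$ have midpoint deviation at most $\beta_i$.

A deviation larger than the interval length is impossible. So by (6), some requirement fails with probability at most
$$\sum_{i\ge0}C2^ie^{-c2^ib^3/\ell^2}\le Ce^{-c'b^3/\ell^2}.$$

The cost $F$ is a sum of functions of the individual heights. Therefore $F(Y\vee Y')+F(Y\wedge Y')=F(Y)+F(Y')$. If two optimal paths have ordered endpoints, their pointwise maximum is thus optimal for the higher endpoints.

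By induction on $i$, the requirements imply $Y_x\le x+h_i$ at the endpoints of all intervals of depth $i$. The lower side is symmetric, and (7) follows.

Now take the block length $L$ of Algorithm 1. Use an optimal path if it stays within distance $b$ of the diagonal. Otherwise, split the block at its diagonal midpoint and recurse. Blocks of length one always succeed.

By (7), a given piece of depth $i\ge1$ is used with probability at most $Ce^{-c4^i}$. Lemma 2(b) and Cauchy–Schwarz give, in both models,
$$\mathbb E\min\big\{X(Y):Y_0=0,\ Y_L=L,\ |Y_x-x|\le b\big\}\le CL^{1/3}\sum_{i\ge0}2^ie^{-c4^i}\le CL^{1/3}.\tag{8}$$
The excess per segment is at most $CL^{-2/3}\le C(w^{-2/3}+1/B)$.

**The upper bound for $s>1$.** Again assume that $B$ and $w$ are large. Since $s-\nu(s)=1-\mu<1$, we can choose $\epsilon>0$ such that $\Sigma=[s-\epsilon,s+\epsilon]\subset[1,s+1]$ and $\sigma-\nu(\sigma)\le1-\epsilon$ on $\Sigma$.

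Let $N=\lfloor sL\rfloor$, and let $j$ be the largest power of two not exceeding $\min\{L,B/2\}$. Consider every dyadic interval of the block, together with every pair of end heights in $[0,N]$ whose slope lies in $\Sigma$. We impose two requirements.

- If the length is $2^ij$ with $i\ge1$, every optimal path has midpoint deviation below $(\epsilon/40)2^{-i/4}$ times that length.
- If the length is $j$, every optimal path has at most $j$ clean sites.

Each requirement fails with probability at most $Ce^{-cj}$. For the first, use (6). For the second, failure implies $X_j<-\epsilon j$ when centered at its own slope, and Lemma 2(a) applies with a small constant $\theta$. There are $O(L^3)$ requirements.

Suppose that all of them hold, and take an optimal path from $0$ to $N$. Its slope is within $1/L\le\epsilon/2$ of $s$. Successive halvings change the slope by less than $(\epsilon/20)\sum_{i\ge1}2^{-i/4}<\epsilon/2$ in total. So each piece of length $j$ has slope in $\Sigma$. It has at least $j$ stationary slots, of which at most $j$ are clean.

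In each piece, charge in all clean slots and in enough dirty slots to total $j$ units. The SoC stays in $[b_0-j,b_0+j]\subseteq[0,B]$ and returns to $b_0$. The footprint of the block is $L-N+F_L(0,N)$.

If a requirement fails, the footprint is still at most $L$. By Lemma 2(b), the expected excess per segment is at most
$$CL^{-2/3}+CL^3e^{-cj}.$$
If $j=L$, the second term is $O(L^{-2/3})$. Otherwise $j>B/4$, and the second term is at most $Ce^{-c'B}$ when $c_0$ is small. Finally, $L^{-2/3}\le C(w^{-2/3}+e^{-2c_0B/3})$. ∎

### A.6 Proof of Theorem 2

Every stationary slot is used for charging. Set $\omega(x,y)=\pi_x(dkx+y)$, and divide each column into cells of $k$ rows. In each cell, subtract $\bar\pi$ from the entries, divide the partial sums by $\varsigma\sqrt k$, and rescale the height to $[0,1]$. Deleting the last $\kappa$ entries makes the cells independent and changes these sums by $O(k^{-1/2})$.

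By the invariance principle for finitely dependent sequences, we can couple each cell independently with a standard Brownian motion. The uniform errors are bounded by i.i.d. variables $\zeta$ that tend to zero in probability as $k\to\infty$.

The rescaled sums have uniformly sub-Gaussian maxima. This follows by splitting the entries into $\kappa+1$ subsequences of independent terms and applying Hoeffding's maximal inequality. Hence $\mathbb Ee^{\lambda\zeta}\to1$ for every $\lambda>0$.

A path lies in one of at most $4^n$ monotone chains of at most $2n$ cells. The expected largest sum of errors along a chain is therefore at most
$$\lambda^{-1}\big(n\ln4+2n\ln\mathbb Ee^{\lambda\zeta}\big).$$
Letting $k\to\infty$ and then $\lambda\to\infty$, we obtain numbers $\delta_k\to0$, independent of $n$, such that
$$\mathbb E\max_Y\left|\frac{\text{footprint}(Y)-nk\bar\pi}{\varsigma\sqrt k}+2n-X(Y/k)\right|\le\delta_kn.\tag{9}$$
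Here $X$ is the centered cost in the Brownian model.

For the lower bound, first apply Lemma 1 with $\ell=w+1$, which is valid for $k\ge\kappa$. Then couple the resulting field as above. The coupling acts on each column separately, so $Y/k$ satisfies both hypotheses of Proposition 1, with $w+1$ in place of $w$. Together with (9), this gives the lower bound for large $k$.

For the upper bound, bounded $B$ or $w$ is trivial, because charging before each segment gives $\mathcal E=2$. Otherwise, use the block policy with the same $L$ and $b$ as before. Round the Brownian minimizer in (8) down to heights in $\mathbb Z/k$. It remains feasible, and its expected cost changes by $o(1)$ as $k\to\infty$. By (8) and (9), $\mathcal E\le CL^{-2/3}+o(1)$. ∎

### A.7 Proof of Theorem 3

**Upper bound.** Feasibility does not depend on the intensities, so every commitment can be met.

Consider a dyadic interval of $h\ge2$ slots, and condition on all that is known at its start. Let $f(z)$ be the true least cost between its end states through the middle state $z$. Let $f'(z)$ be the sampled counterpart, and let $g(z)$ be their common conditional mean. There are at most $h^D$ candidates $z$.

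Each $f'(z)$ depends on fewer than $h$ unknown independent elements. Each of them changes it by at most $A_h=\sum_{j<h}\alpha_j$. By [21], $g(z)-f'(z)$ is sub-Gaussian with variance proxy $hA_h^2/4$.

The chosen state $\hat z$ is independent of the true future. As in the analysis of posterior sampling [22],
$$\mathbb Ef(\hat z)=\mathbb Eg(\hat z)\le\mathbb E\min f'+\mathbb E\max(g-f')\le\mathbb E\min f+A_h\sqrt{hD\ln h/2}.$$

The losses $f(\hat z)-\min f$ telescope over the recursion to the total loss. There are at most $2T/h$ intervals of length $h$. The expected loss is therefore at most
$$2T\sum_j\alpha_j\sum_{h>j,\ h\text{ dyadic}}\sqrt{\frac{D\ln h}{2h}}\ \le\ \sqrt2\,T\sum_j\alpha_j\sqrt{\frac{D\ln(2j)}{j}}\ \sum_{i\ge0}\sqrt{\frac{i+1}{2^i}} .$$
The last sum is below $6$, which gives the bound.

**Lower bound.** Join copies of the following gadget in series. It has $w$ routes of $3w$ unit segments between a common start and a common end. The routes leave a shared feeder road one at a time, at positions $0,\dots,w-2$.

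Every node is a station. The battery has size one and starts empty, and the deadline allows two slots per segment. The truck must therefore alternate charging and driving. At most $h+1$ states are reachable in $h$ slots, so $D=1$.

Stations at positions $2w,\dots,3w-1$ have independent fair bits as intensities, revealed with horizon $w$. All other stations are clean.

A policy fixes its route before slot $2w$ of the gadget, while the relevant bits belong to slots $4w$ and later. It therefore pays $w/2$ in expectation. The clairvoyant optimum pays the minimum of $w$ independent Binomial$(w,1/2)$ variables, whose mean is at most $w/2-c\sqrt{w\ln w}$. Each gadget lasts $6w$ slots, and the bound follows. ∎
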